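# Transporting one trial through an unknown baseline-risk curve: near-minimax estimation and the root-$n$ threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that carry a conditional treatment effect from a trial to a target population must be told which effect measure transports. We ask what is lost when they are not. Suppose that, within each of finitely many levels of an effect modifier, the treated risk is the same unknown function of the baseline risk in both populations, and that this function has a Lipschitz derivative. The baseline risks are $\beta$-Hölder functions of $d$ covariates, whose distributions are arbitrary and need not overlap. The distributions of baseline risk must overlap, and in the trial every risk interval of length $t$ has probability $O(t^\gamma)$, where $0\le\gamma\le1$. For $\beta>d/2$, we show that the minimax rate for the target counterfactual mean is

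$$n^{-1/2}+n^{-2(1+\gamma)\beta/\{(4+2\gamma)\beta+d\}},$$

up to a factor $\log^3 n$ in the second term. Root-$n$ estimation is possible if $2\gamma\beta>d$ and impossible if $2\gamma\beta<d$. In the first case, Wald intervals are uniformly valid under a variance condition. With a binary effect modifier, the lower bound persists when it is known that either the ratio or the difference is constant within levels. Choosing between these two scales is thus as hard, up to logarithms, as learning an arbitrary smooth curve.

## 1 Introduction

When baseline risks differ between a trial and a target population, inferences can still be extended if some conditional effect measure is the same in both. Huitfeldt et al. (2019) and Dahabreh et al. (2022) developed this approach for ratios, and Wang et al. (2024) gave efficient root-$n$ estimators. Other measures are treated by Colnet et al. (2023) and Boughdiri et al. (2025), and failure times by Robertson et al. (2026). These estimators take the measure as known. Yet the ratio and difference conditions are largely incompatible (Dahabreh et al., 2022), and the choice of scale is disputed (Doi et al., 2022; Xiao et al., 2022). Wang et al. close by calling for a hybrid estimator that lets the data decide.

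They also point to a source of information: the effect modifiers may be a small subset of the covariates that predict the outcome. The other covariates then move the baseline risk while leaving the effect fixed, so one trial traces out the curve linking treated risk to baseline risk. Such curves are familiar from control-rate regression (McIntosh, 1996), prognostic scores (Hansen, 2008), and risk-stratified trial analyses (Abadie et al., 2018; Kent et al., 2020). Their argument is an estimated regression, and Hahn and Ridder (2013) give first-order variance calculations for problems of this kind.

Here, we determine the minimax rate for transporting through an unknown curve, up to logarithms. We assume finitely many levels of effect modification, overlap in baseline risk, and baseline smoothness $\beta>d/2$, which is the regime of the usual $o(n^{-1/4})$ nuisance rates. Those rates turn out not to suffice for root-$n$ estimation. Variation in baseline risk can be too fine for the trial to reveal the slope of the curve, while still differing between populations enough to matter. We quantify this obstruction and construct an estimator showing that it is the only one.

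## 2 A target population that uses only the control treatment

### 2.1 Data and estimand

Let $X\in[0,1]^d$ be prognostic covariates, $V\in\{1,\dots,K\}$ an effect modifier, $A$ the treatment, and $Y\in[0,1]$ the outcome. Write $S=1$ for the trial and $S=0$ for the target population. We observe three independent i.i.d. samples of size $n$: the control arm ($A=0$), the experimental arm ($A=1$), and the target sample.

With counterfactual outcomes $Y^a$, let $\mu_{s,a}=\mathrm E[Y^a\mid X,V,S=s]$. We call these means risks, and abbreviate the two baseline risks by $f=\mu_{1,0}$ and $h=\mu_{0,0}$. The estimand is $\alpha=\mathrm E[Y^1\mid S=0]$. Its comparator $\mathrm E[Y^0\mid S=0]$ is estimated by a sample mean.

### 2.2 Identification analysis

Fix a constant $L\ge1$ and consider the following conditions.

*(A1) Consistency:* $Y=Y^A$.

*(A2) Marginal randomization:* in the trial, $A$ is independent of $(Y^0,Y^1,X,V)$.

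*(A3) Control treatment in the target population:* $S=0$ implies $A=0$.

*(A4) A common risk curve:* there are functions $T_1,\dots,T_K$ such that $\mu_{s,1}=T_V(\mu_{s,0})$ almost surely in population $s$, for $s=0,1$.

*(A5) Overlap in baseline risk:* for every $v$ and every Borel set $B$,
$$\Pr[V=v,\ h\in B\mid S=0]\le L\Pr[V=v,\ f\in B\mid S=1].$$

Condition (A4) holds whenever some effect measure, invertible in the treated risk, depends only on $V$ and is transportable. The ratio gives $T_v(u)=c_vu$, the difference gives $u+c_v$, and the odds ratio gives $c_vu/(1-u+c_vu)$. The condition of Wang et al. (2024) fixes the scale and lets every covariate modify the effect. Condition (A4) frees the scale and restricts the modifiers, so neither implies the other. Condition (A5) allows the covariate supports to be disjoint.

**Theorem 1.** *Under (A1)–(A5), $\alpha=\mathrm E[T_V(h)\mid S=0]$ is identified, with $T_v(u)=\mathrm E[Y\mid S=1,A=1,V=v,f=u]$.*

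*Proof.* Conditions (A1)–(A3) identify $f$, $h$ and $\mu_{1,1}$. By (A4), the formula for $T_v$ holds almost everywhere under the trial law of $(V,f)$. By (A5), it also holds almost everywhere under the target law of $(V,h)$. ∎

### 2.3 Estimation

We use three regularity conditions.

- **(a1)** Each $T_v$ lies in $\mathcal T$, the class of functions $\phi$ on $[0,1]$ with $|\phi|\le L$, $|\phi'|\le L$, and $\phi'$ Lipschitz with constant $L$.
- **(a2)** Each $f(\cdot,v)$ and $h(\cdot,v)$ has $\beta$-Hölder norm at most $L$ on $[0,1]^d$.
- **(a3)** $Q(t)\equiv\sup_{u,v}\Pr[V=v,\ |f-u|\le t\mid S=1]\le Lt^\gamma$ for $0<t\le1$.

Condition (a3) is vacuous for $\gamma=0$. For $\gamma=1$, it says that the trial's baseline risk has a bounded density. Let $\mathcal P_\gamma$ be the model defined by (A1)–(A5) and (a1)–(a3).

The estimator stratifies the trial by estimated baseline risk. Within strata, an undersmoothed risk estimate from separate data serves as an instrument for the remaining variation. Weights are then chosen to balance all candidate curves. This draws on split-sample instruments (Angrist and Krueger, 1995), undersmoothing in separate samples (Newey and Robins, 2018), and minimax balancing (Hirshberg and Wager, 2021).

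We describe the case $K=1$. For $K>1$, apply the construction to each level, with individuals at other levels contributing zero, and add the results. Put $D=d/\beta$ and $\ell=\log n$, assume $D<2$, and choose a resolution
$$n^{-1/2}\le\delta\le n^{-1/4}/\ell. \tag{1}$$
Split the control arm into five folds, the experimental arm into two, and the target sample into three. Denote the fold averages by $\mathbb P^C_i$, $\mathbb P^E_i$ and $\mathbb P^0_i$.

**Step 1: smoothers.** Let $m$ be the dimension of the polynomials of degree less than $\beta$. Given an accuracy $\epsilon$, partition $[0,1]^d$ into $O(\epsilon^{-D})$ cubes, on each of which any function satisfying (a2) is within $\epsilon/(m+1)$ of such a polynomial.

For a point $x$, consider weights $\lambda_i$ on the observations in its cube that reproduce these polynomials at $x$ and satisfy $\sum|\lambda_i|\le m$. Choose those minimizing $\sum\lambda_i^2$, and call the minimum $s(x)^2$. The smoother is $\sum\lambda_iY_i$. If no such weights exist, set $s(x)=\infty$ and use the value $1/2$.

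Let $\widehat h$ be the smoother with accuracy $n^{-1/(2+D)}$ from target fold 1, truncated to $[0,1]$. Let $\check f$ be the smoother with accuracy $\delta$ from control fold 2, and write $\check s$ for its function $s$.

**Step 2: strata.** For dyadic $p=1,1/2,\dots$ with $p\ge p_*\equiv n^{-1/2}/\ell+\ell\delta^{-D}/n$, define
$$\epsilon_p=(np)^{-1/(2+D)},\quad \eta_p=\lceil\ell(np)^{1/4}\rceil^{-1},\quad \kappa_p=(np\delta^D)^{-1/2},\quad \tau_p=1+\ell\kappa_p/\delta .$$
Assign $x$ to *layer* $p$ for the largest $p$ such that $\check s(x)\le\kappa_p$ and the smoother with accuracy $\epsilon_p$ from control fold 1 has $s(x)\le\epsilon_p$. Discard $x$ if there is no such $p$. Small values of $p$ correspond to sparsely sampled covariate regions.

In layer $p$, round the fold 1 smoother to the nearest point $u(x)$ of $\{0,\eta_p,\dots,1\}$. The *strata* $G_j$ are the sets on which the layer and $u(x)$ are constant. We write $j\in p$ when $G_j$ lies in layer $p$.

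**Step 3: a pilot curve.** For $\phi\in\mathcal T$, let
$$\phi^\circ=\phi(u)+\phi'(u)(Y-u),$$
with $u=u(X)$ in the control arm and $u=\widehat h(X)$ in the target sample. Define
$$\widehat y_j=\mathbb P^E_1(1_{G_j}Y),\qquad \widehat g_j(\phi)=\mathbb P^C_3(1_{G_j}\phi^\circ),\qquad \|z\|_\star=\sum_p\frac1{p\eta_p}\sum_{j\in p}|z_j|.$$
Let $\widetilde T$ minimize $\|\widehat y-\widehat g(\phi)\|_\star$ over $\mathcal T$.

**Step 4: weights.** Write $[z]_t$ for $z$ truncated to $[-t,t]$. Let $\mathcal W$ consist of the functions that vanish on the discarded set and, on each $G_j$ with $j\in p$, have the form
$$w=b_j+b_j'\,\delta^{-1}[\check f-c_j]_{4\tau_p\delta},\qquad |b_j|\le200L\tau_p,\quad |b_j'|\le40L,\quad c_j\in[0,1].$$
Let $\widehat w$ minimize over $\mathcal W$ the penalized imbalance
$$I(w)=\sup_{\phi\in\mathcal T}\Big\{|\mathbb P^0_2\phi^\circ-\mathbb P^C_4(w\phi^\circ)|-\ell n^{-1/2}\|\widehat g(\phi)\|_\star\Big\}.$$
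Measurable minimizers exist in Steps 3 and 4 by compactness.

**Step 5: the estimate.** Set
$$\widehat\alpha=\mathbb P^0_3\widetilde T^\circ+\mathbb P^E_2(\widehat wY)-\mathbb P^C_5(\widehat w\widetilde T^\circ).$$
Let $\widehat{\mathrm{se}}^2$ be the sum of the sample variances of the three summands, each divided by its fold size.

### 2.4 Inference

The next theorem bounds the error in terms of the actual concentration of baseline risk. It is proved in Appendices A–C.

**Theorem 2.** *Suppose that (A1)–(A5), (a1), (a2) and (1) hold, with $\beta>d/2$. There are $C$ and $n_0$, depending only on $(\beta,d,L,K)$, such that for $n\ge n_0$,*
$$\mathrm E\min(|\widehat\alpha-\alpha|,1)\le C\Big\{n^{-1/2}+\ell\,\delta\,Q(\delta)+\frac{\ell^3}{n\delta^{1+D/2}}\Big\}.$$

The second term is the cost of risk variation finer than $\delta$. It involves only the mass of the largest cluster of nearly equal risks, however many clusters there are, because neighboring clusters reveal one another's slopes. The third term is the cost of using a weak instrument at resolution $\delta$.

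When both are negligible, ordinary confidence intervals apply. The proof is in Appendix D.

**Theorem 3.** *Let $\gamma\in(0,1]$, $2\gamma\beta>d$, and $\delta=\ell^4n^{-1/(2+D)}$. Then $\widehat{\mathrm{se}}=O_p(n^{-1/2})$ and*
$$(\widehat\alpha-\alpha)/\widehat{\mathrm{se}}\rightsquigarrow N(0,1),$$
*uniformly over the laws in $\mathcal P_\gamma$ with $\mathrm{Var}[T_V(h)+T_V'(h)(Y-h)\mid S=0]\ge1/L$.*

This choice of $\delta$ does not use $\gamma$, and no model for trial participation is fitted.

### 2.5 Optimality, and the choice between ratios and differences

Let $\mathcal P_\gamma^{\mathrm{two}}\subset\mathcal P_\gamma$ be the submodel in which either $T_v(u)=c_vu$ for all $v$, or $T_v(u)=u+c_v$ for all $v$. Put
$$r_n=n^{-2(1+\gamma)\beta/\{(4+2\gamma)\beta+d\}}.$$
The following lower bound is proved in Appendix E.

**Theorem 4.** *Let $\beta>0$ and $\gamma\in[0,1]$, and let $L$ exceed a constant depending on $(\beta,d)$. For some $c>0$ and all large $n$,*
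$$\inf_{\widetilde\alpha}\sup_{\mathcal P_\gamma}\mathrm E|\widetilde\alpha-\alpha|\ge c\,(n^{-1/2}+r_n),$$
*where the infimum is over all estimators. If $K\ge2$ or $\gamma=0$, the same bound holds over $\mathcal P_\gamma^{\mathrm{two}}$.*

Taking $\delta=n^{-2/(4+2\gamma+D)}$ in Theorem 2 and truncating $\widehat\alpha$ to $[0,1]$ gives the main result.

**Corollary 1.** *Under the conditions of Theorem 4 with $\beta>d/2$, the minimax risk over $\mathcal P_\gamma$ lies between $c(n^{-1/2}+r_n)$ and $C(n^{-1/2}+r_n\log^3n)$. If $K\ge2$ or $\gamma=0$, so does the minimax risk over $\mathcal P_\gamma^{\mathrm{two}}$.*

Three consequences follow.

First, root-$n$ estimation is possible if $2\gamma\beta>d$ and impossible if $2\gamma\beta<d$. For a bounded risk density, the threshold is $\beta=d/2$. The familiar exponent $1/4$ for nuisance estimation is then a limit of the problem, and no higher-order correction can lower it.

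Second, under overlap alone ($\gamma=0$), no finite smoothness gives root-$n$ estimation. Here $r_n=n^{-2\beta/(4\beta+d)}$, which is the separation rate for detecting that a regression is not constant (Ingster and Suslina, 2003).

Third, suppose it were known which of the two scales applies. Then $\alpha$ would be a function of finitely many means. With baseline risks bounded away from zero, it would be root-$n$ estimable without any smoothness. When $K\ge2$ or $\gamma=0$, not knowing this one fact already incurs the term $r_n$, for a pretest or any other hybrid procedure. Admitting every other curve in $\mathcal T$ then costs at most logarithms.

## 3 A target population with several treatments

If other treatments are used in the target population, replace (A3) by the following conditions.

*(B1) Partial exchangeability:* $\mathrm E[Y^0\mid X,V,S=0,A=0]=h$.

*(B2) Positivity of control treatment:* $\pi\equiv\Pr[A=0\mid X,V,S=0]\ge1/L$.

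Fit $\widehat h$ on the controls in target fold 1, and let $\widehat\pi\ge1/L$ be an estimate from that fold. In the other target folds, replace $Y$ by $\widehat h+1(A=0)(Y-\widehat h)/\widehat\pi$. Write $\|\cdot\|$ for the $L_2$ norm in the target population.

**Corollary 2.** *If $\mathrm E\|\widehat\pi-\pi\|^2\le Ln^{-1/2}$, Theorem 2 holds with (B1) and (B2) in place of (A3).*

*Proof.* The proof of Theorem 2 uses the target outcomes only through their boundedness and inequality (8) below. By (B2), the bound on $\mathrm E\|\widehat h-h\|^2$ changes by a constant factor. The replacement outcome is bounded, and it adds at most $C\,\mathrm E(\|\widehat\pi-\pi\|\,\|\widehat h-h\|)\le Cn^{-1/2}/\ell$ to (8). ∎

## 4 Discussion

Under a common risk curve, the data can replace the choice of an effect scale. The price depends on how smooth the baseline risk is and how well it separates trial participants. Condition (A4) remains a substantive assumption: a target sample without the experimental treatment cannot verify that the curve carries over.

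Several questions remain open. We give no upper bound for $\beta\le d/2$, do not settle the logarithmic factors or the boundary $2\gamma\beta=d$, and do not treat continuous effect modifiers. For $\gamma>0$, the lower bound uses a small, thinly spread subgroup, so faster rates may be possible under restrictions on the covariate density. Finally, the estimator is built to attain the rate. It uses $\beta$ and $L$, we do not claim that its variance is efficient, and we have not studied it numerically.

## Appendix A: Two lemmas

In Appendices A–D, $n$ is large and $C$ depends only on $(\beta,d,L,K)$. We write $P$ for the law of a control-arm observation and for integration against it. No argument needs $P$ to have total mass one, so we may restrict it to one level of $V$ and suppress $V$.

**Lemma A.1.** *Consider the smoother with accuracy $\epsilon\in[n^{-1/2},1]$.*

*(i) Where $s(x)<\infty$, it equals $f(x)+e(x)+\xi(x)$, where $|e|\le\epsilon$ and $e$ is determined by the covariates. Given the covariates, $\xi$ is centered and independent across cubes, with $|\xi|\le m$, $\mathrm E\xi^2\le s^2$, and $\Pr[|\xi|>\ell s]\le2e^{-2\ell^2}$.*

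*(ii) With probability at least $1-Cn^{-5}$, for every cube $c$ and every $z\in(0,1]$,*
$$P\{x\in c:s(x)^2>z\}\le C(z^{-1}+\ell)/n,\qquad \int_c\min(s^2,1)\,dP\le C\ell/n .$$

*The same statements hold in the target population.*

*Proof.* Part (i) follows from polynomial reproduction and Hoeffding's inequality.

For (ii), let $n'$ be the fold size, fix an integer $q\ge1$, and add $r=\lceil7\ell\rceil$ fresh covariate draws. Represent each point in $c$ by its vector of $m$ monomials. Among these vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Remove the basis and repeat, for $q+r$ rounds in all.

A fresh point in $c$ that survives is represented by each removed basis, and at least $q$ of these bases contain no fresh point. Averaging $q$ representations gives feasible weights with $\sum\lambda_i^2\le m/q$.

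Given the unordered sample, the fresh points form a uniformly random subset, and at most $m(q+r)$ points are removed. Hence $W=P\{x\in c:s(x)^2>m/q\}$ satisfies
$$\mathrm EW^r\le\{m(q+r)/n'\}^r .$$
By Markov's inequality, $W\le em(q+r)/n'$ except with probability $n^{-7}$. Take a union bound over the $O(n)$ cubes and over $q\le n$; the bound is trivial for larger $q$. Setting $q=\lceil m/z\rceil$ gives the first inequality. Integrating it over $z$, capped at one, gives the second. ∎

**Lemma A.2.** *Let $0<\eta\le1/2$. For $j$ in a subset of the integers in $[0,1/\eta]$, let $v_j\in[0,1]$ satisfy $|v_j-j\eta|\le\eta$, and let $M_j\ge0$. For $\phi\in\mathcal T$, put $M^*=\max_jM_j$ and $H=\sum_jM_j|\phi(v_j)|$. Then, for every integer $q\ge4$,*
$$\sum_jM_j|\phi'(v_j)|\le2LqM^*+\frac{4H}{q\eta}, \tag{2}$$
*and*
$$\sum_j\sqrt{M_j}\,\{|\phi(v_j)|+|\phi'(v_j)|\}\le C\sqrt{M^*}+C\log(1/\eta)\sqrt{H/\eta}. \tag{3}$$

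*Proof.* Take any set $J=\{j_1<\dots<j_N\}$ of indices. For $i\le N-q$, the gap $t_i=v_{j_{i+q}}-v_{j_i}$ is at least $q\eta/2$, and
$$|\phi'(v_{j_i})|\le\{|\phi(v_{j_i})|+|\phi(v_{j_{i+q}})|\}/t_i+Lt_i .$$
The gaps sum to at most $q$ by telescoping, and the last $q$ indices contribute at most $Lq$. Therefore
$$\sum_J|\phi'(v_j)|\le2Lq+\frac4{q\eta}\sum_J|\phi(v_j)| .$$
Applying this to $J_t=\{j:M_j>t\}$ and integrating over $t\in(0,M^*)$ proves (2).

Next, use $\sum_{J_t}|\phi(v_j)|\le H/t$ and optimize over $q$ to get
$$\sum_{J_t}|\phi'(v_j)|\le C\min\{\eta^{-1},\ 1+\sqrt{H/(t\eta)}\}.$$
Integrate against $dt/(2\sqrt t)$, using the first bound for $t\le\eta^2M^*$ and the second for larger $t$. This bounds the derivative terms in (3). The other terms are at most $C\sqrt{H/\eta}$ by Cauchy–Schwarz. ∎

## Appendix B: Existence of balancing weights

The strata depend only on control fold 1 and the covariates of control fold 2. On the event of Lemma A.1(ii) for all the smoothers, the requirements for level $p$ fail on a set of mass at most $Cp$. Points of layer $p<1$ fail at level $2p$. Thus
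$$P(\text{layer }p)\le Cp,\qquad P(\text{discarded})\le Cp_*. \tag{4}$$

Because $D<2$ and $np\ge\sqrt n/\ell$, we have $(1+\ell)\epsilon_p\le\eta_p/2$. By Lemma A.1(i) and Markov's inequality, the retained points with $|f-u|>\eta_p$ have total mass at most $n^{-5}$, except with probability $O(n^{-5})$. With probability $1-O(n^{-4})$, no observation used in Steps 3–5 is such a point. We may therefore regard these points as discarded.

From now on we condition on the data determining the strata, and assume that Lemma A.1(ii), (4), and $|f-u|\le\eta_p$ hold. Ignore strata of mass zero, and put
$$M_j=P(G_j),\qquad \bar f_j=P(f\mid G_j),\qquad \rho=\frac1{n\delta^{1+D/2}},\qquad \Delta=\frac1{\ell\sqrt n}+\ell\delta Q(\delta)+\ell^3\rho .$$
There are $O(\ell)$ layers, and $(\tau_p-1)\sqrt{p/n}=\ell\rho$. Also $\delta^{-D}/n\le\rho$ and $\delta/2\le\eta_p\le n^{-1/8}$. Consequently,
$$\sum_p\tau_p\sqrt{p/n}\le C(n^{-1/2}+\ell^2\rho),\qquad p_*+\sum_p\tau_p\,p\,\eta_p^2\le C\Delta. \tag{5}$$

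**Lemma B.1.** *There is $w^*\in\mathcal W$, depending only on the true law and on control folds 1 and 2, such that*
$$\mathrm E\sup_{\phi\in\mathcal T}\big|\mathrm E[\phi(h)\mid S=0]-P\{w^*\phi(f)\}\big|\le C\Delta .$$

*Proof.* By (A5), $\mathrm E[\phi(h)\mid S=0]=P\{\omega(f)\phi(f)\}$ for a density ratio $0\le\omega\le L$. The discarded set contributes at most $Cp_*$. We construct $w^*$ one layer at a time. Fix $p$, drop it from subscripts, and let $\Lambda(\phi)$ be the integral of $\omega(f)\phi(f)$ over the layer.

*The instrument.* On $G_j$, put $y=f-\bar f_j$, so that $|y|\le2\eta$. Write
$$Z=\delta^{-1}[\check f-\bar f_j]_{4\tau\delta}=\delta^{-1}[y+e+\xi]_{4\tau\delta},\qquad |e|\le\delta .$$
Define $Z'$ by replacing $\xi$ with $\xi'=\xi1(|\xi|\le\ell\kappa)$. At each $x$, we have $\Pr[Z\ne Z']\le2e^{-2\ell^2}$ and $|\mathrm E\xi'|\le\delta$.

Call the layer *quiet* if $\ell\kappa\le\delta$, and then set $\bar Z=Z'$. Otherwise set $\bar Z=\mathrm EZ'$, averaging over the outcomes of control fold 2. Recall that $\tau\delta=\delta+\ell\kappa$.

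If $y\ge3\delta$, then $\delta Z'\ge2\delta+\xi'$, so $\bar Z\ge1$ under either definition. Symmetrically, $\bar Z\le-1$ if $y\le-3\delta$. If $|y|<3\delta$, the truncation in $Z'$ is inactive and $|\bar Z|\le5$. Hence
$$|y|\le\bar Zy+18\delta\,1(|y|<3\delta). \tag{6}$$

*A bound for each curve.* Let $\Gamma_j=\int_{G_j}\bar Zy\,dP$ and $M_j'=P(G_j,\ |y|<3\delta)$. Then $M_j'\le\min\{M_j,3Q(\delta)\}$. Taylor expansion and (6) give
$$|\Lambda(\phi)|\le L\sum_j\big\{M_j|\phi(\bar f_j)|+(|\Gamma_j|+18\delta M_j')|\phi'(\bar f_j)|\big\}+Cp\eta^2 .$$
Apply (2) with masses $M_j'$, points $\bar f_j$, and $q=4$. Since $\delta\le2\eta$,
$$|\Lambda(\phi)|\le40L\sum_j\big\{M_j|\phi(\bar f_j)|+|\Gamma_j\phi'(\bar f_j)|\big\}+R,\qquad R=C\{\delta Q(\delta)+p\eta^2\}.$$

*Duality.* Consider
$$F(\phi;\theta,\theta')=\Lambda(\phi)-\sum_j\{\theta_jM_j\phi(\bar f_j)+\theta_j'\Gamma_j\phi'(\bar f_j)\},\qquad |\theta_j|,|\theta_j'|\le40L .$$
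We have just shown that $\max_\phi\min_{\theta,\theta'}F\le R$. The function $F$ is continuous and affine in each argument. Both domains are convex and compact, with $\mathcal T$ given the $C^1$ topology. The minimax theorem (Sion, 1958) therefore allows the maximum and minimum to be exchanged. As $\mathcal T=-\mathcal T$, one choice of $(\theta,\theta')$ gives $|F|\le R$ for all $\phi$.

With this choice, define
$$w^*=\theta_j+\theta_j'\{Z-P(Z\mid G_j)\}\quad\text{on }G_j .$$
This has the form required in $\mathcal W$, because $|Z|\le4\tau$. Since $\int_{G_j}y\,dP=0$, Taylor expansion gives
$$\int_{G_j}w^*\phi(f)\,dP=\theta_jM_j\phi(\bar f_j)+\theta_j'\phi'(\bar f_j)\int_{G_j}Zy\,dP+O(\tau M_j\eta^2).$$
It remains to bound
$$U=\sup_{\phi\in\mathcal T}\Big|\sum_j\theta_j'\phi'(\bar f_j)\int_{G_j}(Z-\bar Z)y\,dP\Big| .$$

*Noise in the instrument.* Replacing $Z$ by $Z'$ changes $\mathrm EU$ by at most $C/n$. This settles the quiet layers.

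In the other layers, $\theta'$ can be chosen without reference to the outcomes of fold 2. If $|y|\ge5\tau\delta$, then $Z'$ is saturated and nonrandom. Otherwise its standard deviation is at most $\check s/\delta$. So $\mathrm{sd}(Z'y)\le5\tau\check s$ throughout the layer. For any nonrandom $b$ supported on the layer with $|b|\le1$, independence across cubes gives
$$\mathrm{Var}\int bZ'y\,dP\le25\tau^2\sum_c\Big(\int_{c\cap\text{layer}}\check s\,dP\Big)^2\le C\tau^2p\,\ell/n .$$
The last step uses Cauchy–Schwarz, $\check s\le\kappa\le1$, Lemma A.1(ii), and (4).

Now write $\phi'(v)=\phi'(0)+\int_0^1\phi''(t)1(t<v)\,dt$ and take absolute values inside the integral. This yields $\mathrm EU\le C\tau\sqrt{p\ell/n}+C/n$. In these layers $\tau\le2(\tau-1)$, so $\mathrm EU\le C\ell^{3/2}\rho$.

Summing $R+C\tau p\eta^2+\mathrm EU$ over layers and using (5) proves the lemma. ∎

## Appendix C: Proof of Theorem 2

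*The pilot.* Put $g_j(\phi)=M_j\phi(\bar f_j)$ and
$$\Xi=\|\widehat y-g(T)\|_\star+\sup_{\phi\in\mathcal T}\|\widehat g(\phi)-g(\phi)\|_\star .$$
Each $\widehat g_j(\phi)$ is a bounded linear combination of two fixed sample means. So, even after taking the supremum over $\phi$, each coordinate has expected error at most $C(\sqrt{M_j/n}+M_j\eta_p^2)$. By (4) and Cauchy–Schwarz, $\sum_{j\in p}\sqrt{M_j}\le C\sqrt{p/\eta_p}$. Hence
$$\mathrm E\,\Xi\le C\sum_p\{(np\eta_p^3)^{-1/2}+\eta_p\}\le Cn^{-1/20}.$$
Let $\phi_0=(\widetilde T-T)/2$, which lies in $\mathcal T$. The minimizing property of $\widetilde T$ gives
$$\|g(\phi_0)\|_\star\le\Xi,\qquad\|\widehat g(\phi_0)\|_\star\le2\Xi. \tag{7}$$

*Linearization.* Let $\bar\nu(\phi)$ be the target mean of $\phi^\circ$ given $\widehat h$. Taylor expansion and Lemma A.1 give
$$\mathrm E\sup_{\phi\in\mathcal T}\big|\bar\nu(\phi)-\mathrm E[\phi(h)\mid S=0]\big|\le C\,\mathrm E\|\widehat h-h\|^2\le C\ell n^{-2/(2+D)}\le C\Delta. \tag{8}$$
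Similarly, by (4) and (5),
$$\sup_{w\in\mathcal W,\ \phi\in\mathcal T}|P(w\phi^\circ)-P\{w\phi(f)\}|\le C\Delta. \tag{9}$$

*The conditional bias.* Given all data except the three folds used in Step 5, the bias of $\widehat\alpha$ is
$$B=\{\bar\nu(T)-\alpha\}+P[\widehat w\{T(f)-T^\circ\}]+2\{\bar\nu(\phi_0)-P(\widehat w\phi_0^\circ)\}.$$
The first two terms are controlled by (8) and (9). For the third, define
$$E_1=\sup_{\phi\in\mathcal T}\Big\{|\mathbb P^0_2\phi^\circ-\bar\nu(\phi)|+|(\mathbb P^C_4-P)(w^*\phi^\circ)|-\ell n^{-1/2}\|g(\phi)\|_\star\Big\},$$
$$E_2=\sup_{w\in\mathcal W}|(\mathbb P^C_4-P)(w\phi_0^\circ)| .$$
By (7) and the definition of $I$,
$$|\bar\nu(\phi_0)-P(\widehat w\phi_0^\circ)|\le E_1+I(\widehat w)+E_2+3\ell n^{-1/2}\Xi ,$$
$$I(\widehat w)\le I(w^*)\le E_1+\ell n^{-1/2}\Xi+\sup_{\phi\in\mathcal T}|\bar\nu(\phi)-P(w^*\phi^\circ)| .$$
Lemma B.1, (8) and (9) now give
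$$\mathrm E|B|\le C(\Delta+\mathrm EE_1+\mathrm EE_2). \tag{10}$$

*The term $E_1$.* Drop the penalty and use the identity
$$\phi^\circ=\phi(0)+\phi'(0)Y+\int_0^1\phi''(t)\,1(t<u)(Y-t)\,dt .$$
Take absolute values inside the integral, and bound the expectation of each centered mean by its standard deviation. By (4) and (5), every $w\in\mathcal W$ satisfies
$$\sqrt{Pw^2/n}\le C(n^{-1/2}+\ell^2\rho). \tag{11}$$
Thus $\mathrm EE_1\le C(n^{-1/2}+\Delta)$.

*The term $E_2$.* The function $\phi_0$ is independent of control fold 4. On $G_j$ with $j\in p$,
$$|\phi_0^\circ|\le\vartheta_j\equiv|\phi_0(\bar f_j)|+|\phi_0'(\bar f_j)|+2L\eta_p .$$
The truncated function in $\mathcal W$ equals $4\tau_p$ times an average of threshold functions $\mathrm{sign}(\check f-t)$. Symmetrize, order the observations by $\check f$, and apply Doob's maximal inequality to the partial sums. Conditionally on $\phi_0$ and $\check f$, stratum $j$ then contributes at most $C\tau_p\vartheta_j\sqrt{M_j/n}$ to the expectation of $E_2$.

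By (7), $\sum_{j\in p}M_j|\phi_0(\bar f_j)|\le p\eta_p\Xi$. With $M_p^*=\max_{j\in p}M_j$, inequality (3) gives
$$\sum_{j\in p}\vartheta_j\sqrt{M_j}\le C\big\{\sqrt{M_p^*}+\ell\sqrt{p\,\Xi}+\sqrt{p\eta_p}\big\}.$$
Since $M_p^*\le Cp$ and $(\tau_p-1)\sqrt{p/n}=\ell\rho$,
$$\mathrm EE_2\le Cn^{-1/2}\sum_p\sqrt{M_p^*}+C\Delta\le C(n^{-1/2}+\Delta). \tag{12}$$

Finally, the conditional standard deviation of $\widehat\alpha$ is at most $C(n^{-1/2}+\Delta)$ by (11). Combining this with (10) proves the theorem, because the events excluded in Appendix B have probability $O(n^{-4})$. ∎

## Appendix D: Proof of Theorem 3

Take any sequence of laws in the stated class. For the given $\delta$,
$$\rho=n^{-1/2}\ell^{-4-2D},\qquad \ell\delta^{1+\gamma}=o(n^{-1/2}),$$
where the second relation uses $\gamma>D/2$. Hence $\Delta=o(n^{-1/2})$. Moreover,
$$\max_p\tau_p\le n^{1/3},\qquad\sum_pp(\tau_p-1)^2\to0. \tag{13}$$
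By (a3), $M_p^*\le Ln^{-\gamma/8}$, so $\sum_p\sqrt{M_p^*}\to0$. Thus $\mathrm EE_2=o(n^{-1/2})$ by (12).

We next show that $E_1=o_p(n^{-1/2})$. Without its penalty, the supremum defining $E_1$ is $O_p(n^{-1/2})$. With probability tending to one, we may therefore restrict it to curves with $\|g(\phi)\|_\star\le1$. For these curves, (2) gives
$$\sum_jM_j|\phi(\bar f_j)|\le2n^{-1/8},\qquad\sum_jM_j|\phi'(\bar f_j)|\le2Lq\sum_pM_p^*+8/q .$$
Letting $q$ grow slowly shows that $P\{|\phi(f)|+|\phi'(f)|\}\to0$ uniformly over them. By (A5), the same holds for $h$ in the target population. Boundedness, consistency of $\widehat h$, and (13) then imply that $w^*\phi^\circ$ in the trial and $\phi^\circ$ in the target population have $L_2$ norms tending uniformly to zero in probability.

Both classes have bracketing entropy at most $C/\varepsilon$ at radius $\varepsilon$, because $\phi'$ is Lipschitz and $P(w^*)^2\le C$. We use Lemma 19.34 of van der Vaart (1998) in the following form. If all functions in a class have $L_2$ norm below $\varepsilon$ and are bounded by $\sqrt n\,\varepsilon/\sqrt{1\vee\log N_{[\,]}(\varepsilon)}$, then the expected supremum of the empirical process is at most a constant times the bracketing integral up to $\varepsilon$.

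By (13), this applies for each fixed $\varepsilon$ and large $n$, and the integral is $O(\sqrt\varepsilon)$. So $E_1=o_p(n^{-1/2})$, and the inequalities leading to (10) give $B=o_p(n^{-1/2})$.

Given the earlier folds, $\widehat\alpha-\alpha-B$ is a sum of three independent centered means. Their summands are bounded by $Cn^{1/3}$ and have bounded second moments. By (7) and the argument above, $\widetilde T^\circ-\{T(h)+T'(h)(Y-h)\}$ tends to zero in $L_2$ in the target population. The conditional variance of $\widehat\alpha$ therefore lies between $c/n$ and $C/n$ with probability tending to one.

Lindeberg's theorem applies. Each sample variance is consistent, because the fourth moments are $O(n^{2/3})$. Slutsky's theorem completes the proof. ∎

## Appendix E: Proof of Theorem 4

We use the random-sign mixture method from nonparametric testing (Ingster and Suslina, 2003). All outcomes are Bernoulli, and the trial and target population have the same covariate law.

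*Construction.* For a large even integer $N$, put $\delta=N^{-\beta}$ and $M=\delta^\gamma/2$. Tile $[0,1/2]\times[0,1]^{d-1}$ with $k=N^d/2$ cubes of side $1/N$ and centers $x_c$. With probability $M$, an individual belongs to a *cluster*, in which $X$ is uniform on the union of the cubes $x_c+N^{-1}[-1/4,1/4]^d$. Otherwise the individual belongs to the *bulk*, in which $X$ is uniform on $[3/4,7/8]\times[0,1]^{d-1}$.

Choose a smooth $f_0$ with values in $[0,1]$ that equals $1/2$ for $x_1\le1/2$ and equals $x_1$ on the bulk. Choose smooth functions $\psi$ and $\psi_+$, supported in $(-1/2,1/2)^d$, such that $\psi(z)=z_1$ and $\psi_+(z)=z_1/2+1/8$ on $[-1/4,1/4]^d$. For signs $\zeta\in\{-1,1\}^k$, set
$$f_\zeta(x)=f_0(x)+\delta\sum_c\zeta_c\,\psi\{N(x-x_c)\},\qquad h(x)=f_0(x)+\delta\sum_c\psi_+\{N(x-x_c)\}.$$
These functions satisfy (a2) when $L$ is large.

In the cluster, $f_\zeta(X)$ is uniform on $[1/2-\delta/4,\,1/2+\delta/4]$ for every $\zeta$, and $h(X)$ is uniform on the upper half of this interval. So (A5) holds with constant 2. Condition (a3) holds because
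$$Q(t)\le M\min(1,4t/\delta)+16t\le18t^\gamma .$$

Consider two hypotheses. In the cluster, the curve is $u-1/4$ under the first and $u/2$ under the second. In the bulk, it is the identity under both. They are realized as follows.

- If $K\ge2$, let $V$ distinguish the cluster from the bulk. Both hypotheses lie in $\mathcal P_\gamma^{\mathrm{two}}$.
- If $K=1$, join the two pieces into a fixed smooth curve, which is possible because the risk ranges are separated. Both hypotheses lie in $\mathcal P_\gamma$.
- If $\gamma=0$, we may take $M=1$ and omit the bulk. Both hypotheses lie in $\mathcal P_0^{\mathrm{two}}$ even for $K=1$.

Under each hypothesis, $\alpha$ does not depend on $\zeta$. Its two values differ by
$$M\,\mathrm E[(h-1/2)/2\mid\text{cluster}]=M\delta/16. \tag{14}$$

*Indistinguishability.* For each hypothesis, mix the law of the data over uniformly random $\zeta$. Compare each mixture with the reference law in which the trial's cluster risks are exactly $1/2$ under control and $1/4$ under treatment. The target sample has the same law throughout.

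For one trial observation, the likelihood ratios for $\zeta$ and $\zeta'$ have inner product
$$1+c'M\delta^2k^{-1}\sum_c\zeta_c\zeta_c'$$
under the reference law, where $c'\in(0,1)$ depends only on the arm and the hypothesis. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, the chi-squared divergence of either mixture satisfies
$$1+\chi^2\le\exp(2n^2M^2\delta^4/k)\le\exp(4n^2\delta^{4+2\gamma+d/\beta}).$$
Choose $N$ so that $\delta$ is asymptotic to a sufficiently small constant multiple of $n^{-2/(4+2\gamma+d/\beta)}$. Each mixture is then within total variation distance $1/4$ of the reference law, so the two are within $1/2$ of each other. By Le Cam's two-point inequality and (14), every estimator has maximal risk at least $cM\delta\ge c''r_n$.

*The parametric term.* Use the bulk alone, with $f=h=f_0$, and compare $T(u)=u$ with $T(u)=u-c/\sqrt n$. Both laws lie in $\mathcal P_\gamma^{\mathrm{two}}$. Their values of $\alpha$ differ by $c/\sqrt n$, and the Kullback–Leibler divergence between the laws of the data is $O(c^2)$. For small $c$, the two-point inequality gives a lower bound of order $n^{-1/2}$. Taking the larger of the two bounds proves the theorem. ∎
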